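# Inference for extreme values after a rare trigger event: include, exclude or condition?

Claude

*Autonomous unpublished manuscript*

## Abstract

An extreme value analysis is often commissioned because the latest observation has exceeded a threshold. This trigger can be included in the fit, excluded, or entered through a conditional likelihood. We ask when the choice matters to first order, and which choice is then correct. The data are independent generalised extreme value variables with shape $\xi>-1/2$, and all three parameters are estimated over a compact set. We condition on the first exceedance of the true or estimated $k$-year level, after a long initial period, occurring in year $n+1$, where $k/n\to\infty$.

The choice begins to matter when $k\asymp n^{-1/(2\xi)}$ for $\xi<0$, when $\log k\asymp n^{1/4}$ for $\xi=0$, and when $\log k\asymp n^{1/2}$ for $\xi>0$. At these scales we derive the limit laws of the four estimators of Barlow, Sherlock and Tawn. For $\xi\ge0$, exclusion and conditioning are correctly centred under a fixed threshold, but only inclusion is under an estimated one. If the rule is unknown, giving the trigger weight one half is then locally asymptotically minimax. For $\xi<0$, after an exceedance of the fitted upper end point, the deviance for the end point from the earlier data is asymptotically $\chi^2_{1-1/\xi}$. Posterior intervals that include the trigger nevertheless attain their nominal coverage.

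**Keywords:** extreme value theory, selection bias, stopping rules, trigger event

## 1 Introduction

Flood defences tend to be reassessed just after a flood. The observation that prompted the work, the *trigger*, is typically the largest on record, and its treatment can dominate the answer. For the river Lune, Barlow et al. (2020) estimate the return period of the 2015 flood as 2561 years when it is left out of the fit and 188 years when it is included. Both practices are used in climate event attribution (Philip et al., 2020).

We model annual maxima $X_1,X_2,\dots$ as independent and identically distributed (iid), with generalised extreme value (GEV) distribution function
$$G(x;\theta)=\exp\left\{-\left[1+\xi(x-\mu)/\sigma\right]_+^{-1/\xi}\right\},\qquad \theta=(\mu,\sigma,\xi),$$
density $g$, survivor function $\bar G$ and true parameter $\theta_0$. The $k$-year return level is
$$x_k(\theta)=\mu+\sigma\,(e^{\xi a_k}-1)/\xi,\qquad a_k=-\log\{-\log(1-1/k)\}.$$
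Expressions at $\xi=0$ are read as limits, and $x_\infty(\theta)$ is the upper end point.

Barlow et al. describe the timing of an analysis by $N=\inf\{i>n_0:X_i>s_i\}$, where the first $n_0$ values are historical data. They consider two rules.

1. **Fixed-threshold stopping rule:** $s_i=x_k(\theta_0)$.
2. **Variable-threshold stopping rule:** $s_i=x_k(\hat\theta_{i-1})$, where $\hat\theta_{i-1}$ is the maximum likelihood estimate from $X_1,\dots,X_{i-1}$.

They obtain exact biases for exponential data. For gamma data with known shape, they prove that under the variable rule the standard estimator has its fixed-sample law given $N$. For the GEV they compare four likelihoods by simulation, and recommend full conditioning when the rule is variable or unknown.

Conditional likelihoods of this type were studied for normal means by Molenberghs et al. (2014), and have since been applied to extreme rainfall (Belzile and Davison, 2022). Miralles and Davison (2023) and Zeder et al. (2023) examine the treatment of the trigger numerically. For a fixed sample size, likelihood theory for the GEV is due to Smith (1985) and Bücher and Segers (2017). We know of no limit theory that separates the competing likelihoods when the shape is unknown.

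A single observation is usually negligible to first order. A trigger is not a usual observation, however: at the Lune the record has 48 years, while the values of $k$ considered range from 200 to 2500. We therefore ask how rare a trigger must be for its treatment to affect first-order inference, and what should be done beyond that point. We work conditionally on $N$. The analyst knows $N$, and among many independent sites with equally long records, the conditional law describes those analysed in the current year.

In §2 we identify the critical return period and describe the record that precedes a trigger. In §3 we derive the limit laws, and find that the correct treatment reverses between the two rules. In §4 we give calibrated intervals for the variable rule and, for $\xi_0\ge0$, a minimax estimator for an unknown rule. We return to the Lune in §5 and discuss limitations in §6. Proofs are in the Appendix.

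## 2 Inference under rare triggers

### 2.1 Introduction

Let $\Theta\subset\mathbb R\times(0,\infty)\times(-1/2,\infty)$ be a compact rectangle with $\theta_0$ in its interior. All estimators are measurable maximisers over $\Theta$. We condition on $N=n+1$ and assume throughout that, as $n\to\infty$,
$$k/n\to\infty,\qquad n_0\le n,\qquad n_0\to\infty .$$
The growth of $n_0$ may be arbitrarily slow. The choice $n_0=n$, in which only the current year can trigger an analysis, is also allowed. We put $\lambda=0$ for the fixed rule and $\lambda=1$ for the variable rule.

Write $\ell_i(\theta)=\sum_{j\le i}\log g(X_j;\theta)$. The four log-likelihoods of Barlow et al. exclude the trigger, include it, condition partially and condition fully:
$$\ell_{ex}=\ell_n,\qquad \ell_{std}=\ell_{n+1},\qquad \ell_{pc}=\ell_{std}-\log\bar G(s_{n+1};\theta),\qquad \ell_{fc}=\ell_{pc}-\sum_{i=n_0+1}^n\log G(s_i;\theta).$$
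The $s_i$ enter as known numbers, and a likelihood is zero wherever an observation that it uses has zero density. We also consider
$$\ell_{half}=\ell_{ex}+\tfrac12\log g(X_{n+1};\theta).$$
The maximiser of $\ell_M$ is $\hat\theta_M$.

The target $\psi(\theta)$, such as a return level with fixed return period, is continuously differentiable near $\theta_0$, with gradient $\dot\psi\ne0$ there. Let $\mathcal I$ be the Fisher information at $\theta_0$ and $V_\psi=\dot\psi^\top\mathcal I^{-1}\dot\psi$. We write $V_\xi$ and $V_\infty$ when $\psi$ is $\xi$ or $x_\infty$. The *deviance* of method $M$ is $2\{\sup\ell_M-\sup_{\psi(\theta)=\psi(\theta_0)}\ell_M\}$. A profile likelihood interval covers the truth when the deviance is below the relevant $\chi^2_1$ quantile.

### 2.2 The critical return period

The reduced variate $w=w_\theta(x)=-\log\{-\log G(x;\theta)\}$ is approximately the log return period of a large $x$. Within the support, $\nabla_\theta w=-D(\theta,w)$, where
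$$D(\theta,w)=\left(\frac{e^{-\xi w}}{\sigma},\ \frac1\sigma\int_0^we^{-\xi t}\,dt,\ \int_0^w(w-t)e^{-\xi t}\,dt\right)^{\!\top}.$$
Define
$$\tau_n^2=n^{-1}D(\theta_0,a_k)^\top\,\mathcal I^{-1}D(\theta_0,a_k),$$
with $\tau_n=\infty$ if $k=\infty$. Thus $\tau_n$ is the delta-method standard error of the estimated log return period of the level $x_k(\theta_0)$.

**Proposition 1.** *For finite $k\to\infty$,*
$$\tau_n\sim\begin{cases}k^{-\xi_0}\sqrt{V_\infty/n}\,/\sigma_0,&\xi_0<0,\\ \tfrac12(\log k)^2\sqrt{V_\xi/n},&\xi_0=0,\\ \xi_0^{-1}\log k\,\sqrt{V_\xi/n},&\xi_0>0.\end{cases}$$
*Moreover $D(\theta_0,a_k)/(\tau_n\sqrt n)\to v$, where $v=\nabla x_\infty(\theta_0)/\sqrt{V_\infty}$ if $\xi_0<0$ and $v=(0,0,1)^\top/\sqrt{V_\xi}$ if $\xi_0\ge0$.*

The scales in the abstract are those at which $\tau_n\asymp1$. We assume that $\tau_n\to\tau$ and distinguish two regimes.

* **Regime I:** $\xi_0\ge0$ and $\tau<\infty$, or $\xi_0<0$ and $\tau=0$.
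* **Regime II:** $\xi_0<0$ and $0<\tau\le\infty$, with $\tau=\infty$ allowed only for the variable rule. Here we put $\alpha=-1/\xi_0>2$ and $b=\alpha/\tau$.

Let $m=\mathcal I^{-1}v$, so that $v^\top m=1$, and let $\rho=\dot\psi^\top m/\sqrt{V_\psi}\in[-1,1]$. Since $\nabla x_y$ is a positive multiple of $D(\theta,a_y)$, the value of $\rho$ for the $y$-year return level tends to 1 as $y\to\infty$.

### 2.3 The record that precedes the trigger

Put $\phi(z)=e^{-\lambda\tau z}$ in Regime I and $\phi(z)=(b-\lambda z)_+^\alpha$ in Regime II.

**Proposition 2.** *In either regime the following hold.*

*(i) Given $N=n+1$, $\sqrt n(\hat\theta_{ex}-\theta_0)\Rightarrow H$, where $H$ has density proportional to $\phi(v^\top h)\exp(-h^\top\mathcal Ih/2)$.*

*(ii) Under the variable rule, $\mathbb P_\theta(N=n+1)/\mathbb P_{\theta_0}(N=n+1)\to1$ whenever $\theta=\theta_0+O(n^{-1/2})$.*

*(iii) In Regime I, the law of $(X_1,\dots,X_n)$ given $N=n+1$ is within $o(1)$ in total variation of that of an iid sample with parameter $\theta_0-\lambda\tau m/\sqrt n$.*

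An estimated threshold is most easily exceeded when it has been estimated too low. The variable rule therefore selects the earlier record as well as the trigger. For $\xi_0\ge0$, that record is asymptotically indistinguishable from an ordinary sample whose shape is smaller by $\tau$ standard errors.

Part (ii) shows that, under the variable rule, the likelihood conditional on $N$ is locally the *standard* likelihood. It is not $\ell_{fc}$, whose one-step conditioning ignores the information that later thresholds carry about earlier data.

## 3 Limit laws for the four likelihoods

### 3.1 Unbounded tails and subcritical triggers

Assign the weights $\omega_{std}=1$, $\omega_{half}=1/2$ and $\omega_{ex}=\omega_{pc}=\omega_{fc}=0$.

**Theorem 1.** *In Regime I, given $N=n+1$,*
$$\sqrt n(\hat\theta_M-\theta_0)\Rightarrow\mathsf N\big((\omega_M-\lambda)\tau m,\ \mathcal I^{-1}\big),\qquad \sqrt n(\hat\theta_M-\hat\theta_{ex})\xrightarrow{p}\omega_M\tau m .$$
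*The deviance converges to a non-central $\chi_1^2$ law with non-centrality $(\omega_M-\lambda)^2\rho^2\tau^2$. If $\hat k_M=1/\bar G(X_{n+1};\hat\theta_M)$ is the fitted return period of the trigger, then $\log(\hat k_{ex}/\hat k_{std})\xrightarrow{p}\tau^2$.*

When $\tau=0$ all the methods agree to first order and are valid under both rules. For $\xi_0\ge0$ and $\tau>0$, the limit law of the shape estimator has the following mean, in standard errors.

| | include | exclude or condition |
|---|---|---|
| fixed threshold | $+\tau$ | $0$ |
| variable threshold | $0$ | $-\tau$ |

Under the variable rule, the upward pull of the trigger exactly cancels the downward selection of the earlier record. Conditioning removes the first effect and leaves the second. With $\rho=1$, a nominal 95% interval from the wrong column has limiting coverage 83% at $\tau=1$ and 48% at $\tau=2$.

### 3.2 Bounded tails

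In Regime II the trigger lies within a few standard errors of the end point, and the limits involve its position. Let $(Z,Y)$ have density proportional to
$$e^{-z^2/2}\,y^{\alpha-1}\,\mathbf 1\{0<y<b-\lambda z\},$$
and put $B=b-\lambda Z$. In units of $\sqrt{V_\infty/n}$, $Z$ is the error of the end point fitted without the trigger. The variables $Y$ and $B$ are the distances of the trigger and the threshold below the true end point. Define
$$f_{ex}(u)=e^{-(u-Z)^2/2},\qquad f_{std}(u)=f_{ex}(u)\,(u+Y)_+^{\alpha-1},\qquad f_{pc}(u)=f_{fc}(u)=\frac{f_{std}(u)}{(u+B)^{\alpha}},$$
where the last function is zero for $u\le-Y$.

**Theorem 2.** *Each of these functions almost surely has a unique maximiser $U_M$. In Regime II, given $N=n+1$ and jointly over the four methods,*
$$\sqrt{n/V_\psi}\,\{\psi(\hat\theta_M)-\psi(\theta_0)\}\Rightarrow\rho\,U_M+\sqrt{1-\rho^2}\,Z',$$
*where $Z'$ is standard normal and independent of $(Z,Y)$. For $\psi=x_\infty$ the deviance converges in law to $2\log\{f_M(U_M)/f_M(0)\}$.*

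The standard estimator solves $(U_{std}-Z)(U_{std}+Y)=\alpha-1$ with $t=U_{std}+Y>0$. Hence $U_{std}>Z=U_{ex}$, and inclusion and exclusion again differ to first order. Under the variable rule, $t-(\alpha-1)/t=Y+Z<b$. So $U_{std}<t$ is bounded above and cannot be normal. The gamma theorem of Barlow et al. therefore fails in Regime II, even asymptotically.

The case $\tau=\infty$ includes $k=\infty$, where the analysis is triggered by an event that the previous fit declared impossible.

**Corollary 1.** *Take the variable rule with $\xi_0<0$, $\tau=\infty$ and $\psi=x_\infty$. Let $S^2\sim\chi^2_{\alpha+1}$. Given $N=n+1$:*

*(i) the deviance of $\ell_{ex}$ converges in law to $\chi^2_{1-1/\xi_0}$;*

*(ii) each conditional likelihood underestimates the end point with limiting probability*
$$1-\mathbb E\left[\left(\frac{\alpha-1}{\alpha+S^2}\right)^{\alpha}\right];$$

*(iii) at any fixed nominal level, the limiting coverage of the profile intervals from $\ell_{pc}$ and $\ell_{fc}$ tends to zero as $\xi_0\uparrow0$.*

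For example, at $\xi_0=-0.2$ the nominal 95% interval from $\ell_{ex}$ has limiting coverage 30%, and the conditional estimators are too low with limiting probability 98%.

## 4 Alternative methods for parameter inference

### 4.1 Variable-threshold stopping rule

Although the standard estimator is not normal in Regime II, the standard likelihood still leads to correct intervals.

**Theorem 3.** *Take the variable rule in either regime. Let $\Pi_n$ be the posterior formed from $\ell_{std}$ and a continuous positive prior density on $\Theta$. Given $N=n+1$, the variable $\Pi_n\{\psi(\theta)\le\psi(\theta_0)\}$ converges in law to the uniform distribution on $(0,1)$. Under the fixed rule the same holds for the posterior formed from $\ell_{ex}$.*

Equal-tailed credible intervals therefore have nominal asymptotic coverage, and they do not require $k$ to be known. For $\xi_0<0$ and the variable rule this holds for every $\tau\in[0,\infty]$.

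The proof shows that the limit problem is a location model in which the selection event is ancillary. The final step is then the conditional argument of Fisher (1934). See Hendriksen et al. (2021) for its analogue under optional stopping in exact group models.

### 4.2 Unknown stopping rule

In practice neither the type of rule nor $k$ may be known. Let $\xi_0\ge0$, and choose $k_n$ so that $\tau_n\to\tau\in(0,\infty)$. For an estimator $T=T(X_1,\dots,X_{n+1})$ define
$$\mathcal R_{n,L}(T)=\sup\ \mathbb E_\theta\Big[\min\big\{n\,(T-\psi(\theta))^2/V_\psi,\ L\big\}\ \Big|\ N=n+1\Big].$$
The supremum is over both rules, over $\sqrt n\,|\theta-\theta_0|\le L$, and over $|\log(k/k_n)|\le L$. The fixed threshold is $x_k(\theta)$.

**Theorem 4.** *Under these conditions,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\inf_T\mathcal R_{n,L}(T)=\lim_{L\to\infty}\lim_{n\to\infty}\mathcal R_{n,L}\{\psi(\hat\theta_{half})\}=1+\frac{\rho^2\tau^2}{4}.$$
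*For each of $\ell_{std},\ell_{ex},\ell_{pc},\ell_{fc}$, the corresponding limit is $1+\rho^2\tau^2$.*

The lower bound holds because a fixed rule at $\theta$ and a variable rule at $\theta+\tau m/\sqrt n$ produce asymptotically the same data once $\log k$ is diffuse. No test of the rule can therefore improve on half weighting in this minimax sense. The half-weight estimator needs no threshold, and it has one quarter of the worst-case excess risk of the existing methods. Its unadjusted profile intervals still undercover, by the amount given in Theorem 1.

## 5 Case study: Lune at Caton

We use only the summaries reported by Barlow et al. (2020). With a fixed threshold of 1568 m³/s, their shape estimates are $0.04$ from $\ell_{std}$, and $-0.07$, $-0.04$ and $-0.05$ from $\ell_{ex}$, $\ell_{fc}$ and $\ell_{pc}$. This is the grouping predicted by Theorem 1.

The last part of that theorem gives $\tau^2\approx\log(2561/188)=2.6$, so the flood falls in the critical range. For $\rho$ near 1, choosing the wrong likelihood would reduce 95% coverage to about 63%. The worst-case mean squared error would be about 3.6 times its fixed-sample value for the four existing methods, and about 1.7 times for half weighting. With only 48 years of data and a shape near zero, these figures are indicative rather than accurate.

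## 6 Discussion

For $\xi_0\ge0$ at the critical scale, the treatment of a trigger should depend on where the threshold came from. If the event overtopped a level unrelated to the record, it should be excluded or conditioned upon. If it was noticed because it contradicted the current fit, it should be included. If this is not known, half weighting is minimax. For $\xi_0<0$, Theorem 3 supplies valid intervals under either rule when the rule is known.

Our results do not contradict the simulations of Barlow et al., which average over $N$ with $n_0=10$. They do offer an explanation for one feature of those simulations: under the variable rule, $\ell_{ex}$, $\ell_{pc}$ and $\ell_{fc}$ were all negatively biased, and their coverage fell as $k$ increased.

We have not treated $\tau=\infty$ for $\xi_0\ge0$ or for the fixed rule, and the minimax problem for $\xi_0<0$ remains open. We have also assumed an exact, stationary GEV model and given no finite-sample error bounds.

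# Appendix

We allow the true parameter to be any sequence $\theta^*=\theta_0+O(n^{-1/2})$. It replaces $\theta_0$ as the centring value and in the fixed threshold, while $\mathcal I,v,\tau,\alpha$ keep their values at $\theta_0$. Write
$$\theta_h=\theta^*+h/\sqrt n,\qquad u=v^\top h,\qquad \hat h=\sqrt n(\hat\theta_n-\theta^*).$$
The positive constants $c,C$ may change from line to line.

## A Preliminary results

### A.1 Proof of Proposition 1

Evaluating the integrals shows that, as $w\to\infty$, $D(\theta_0,w)$ is asymptotic to $e^{-\xi_0w}\nabla x_\infty(\theta_0)/\sigma_0$ if $\xi_0<0$, to $(0,0,w^2/2)^\top$ if $\xi_0=0$, and to $(0,0,w/\xi_0)^\top$ if $\xi_0>0$. Now use $a_k=\log k+o(1)$. ∎

### A.2 Bounds for the GEV likelihood

The map $w_\theta(x)\in[-\infty,\infty]$ is continuous in $(\theta,x)$ and non-decreasing in $x$. Within the support,
$$g=\sigma^{-1}\exp\{-(1+\xi)w-e^{-w}\},\qquad dx=\sigma e^{\xi w}\,dw. \tag{A.1}$$
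In particular, $g$ and $|x|g$ are bounded on $\mathbb R\times\Theta$.

Choose $\kappa\in(0,1/2)$ and $\kappa'>0$ such that $-\kappa<\xi<\kappa'$ on $\Theta$, and put $A(w)=\max(e^{\kappa w},e^{-\kappa'w})$. Then $D$ and its first partial derivatives are bounded by $CA(w)$. It follows that
$$|\nabla_\theta\log g|\le C(1+e^{-w})A(w),\qquad |\nabla^2_\theta\log g|\le C(1+e^{-w})A(w)^2. \tag{A.2}$$
Fix $\eta>0$ with $(2+2\eta)\kappa<1$ and $\eta\kappa'<1$, and let $J_\delta=[\eta\log\delta,\ -(2+2\eta)\log\delta]$.

**Lemma 1.** *There is $\delta_0>0$ such that the following hold for $\delta\le\delta_0$ and $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le\delta$.*

*(i) If $w_{\theta'}(x)\in J_\delta$, then $|w_\theta(x)-w_{\theta'}(x)|\le1$.*

*(ii) $-\log G(x_k(\theta');\theta)\le C(k^{-1}+\delta^{2+2\eta})$ for $2\le k\le\infty$.*

*(iii) If $\mathcal B\subset\Theta$ is a rectangle of diameter at most $\delta$, then $\|\sup_{\mathcal B}\sqrt g-\inf_{\mathcal B}\sqrt g\|_2\le C\delta$.*

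*Proof.* Move along the segment from $\theta'$ to $\theta$ in unit time. While $w$ is within 1 of $J_\delta$, its speed is at most $C\delta\max(\delta^{-(2+2\eta)\kappa},\delta^{-\eta\kappa'})$, which is below 1 for small $\delta$. This proves (i). By monotonicity in $x$, we get $w_\theta(x_k(\theta'))\ge\min(a_k,\max J_\delta)-1$, which is (ii).

For (iii), fix $\theta'\in\mathcal B$ and split the line according to the position of $w=w_{\theta'}(x)$. By (i), (A.1) and (A.2), the region $w\in J_\delta$ contributes to the squared norm at most
$$C\delta^2\int(1+e^{-w})^2A(w)^2\exp(-w-e^{-w-1})\,dw\le C\delta^2.$$

To the right of this region, $w_\theta(x)\ge\max J_\delta-1>0$ throughout $\mathcal B$. All components of $D$ are positive there, so $w_\theta(x)\ge w^+$, the value at the corner with the largest coordinates. If $\xi^+$ is the shape at that corner, then $\sup_{\mathcal B}g\le C\exp\{-(1+\xi^+-\delta)w^+\}$. The integral of this over the region is at most $C\delta^{(2+2\eta)(1-\delta)}\le C\delta^2$.

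To the left, $D$ has signs $(+,-,+)$. Hence $w_\theta(x)\le w^-\le\min J_\delta+1$, where $w^-$ is the value at the corner with the smallest $\mu,\xi$ and the largest $\sigma$. So $\sup_{\mathcal B}g\le C\exp(-e^{-w^-}/2)$, with integral at most $C\exp(-c\delta^{-\eta})\le C\delta^2$. ∎

**Lemma 2.** *For all $\theta'$ in a neighbourhood of $\theta_0$, all $i\ge1$ and all $t>0$,*
$$\mathbb P_{\theta'}\Big\{\ell_i(\theta)-\ell_i(\theta')\ge-ci|\theta-\theta'|^2\text{ for some }\theta\in\Theta\text{ with }\sqrt i\,|\theta-\theta'|\ge t\Big\}\le Ce^{-ct^2}.$$
*In particular, $\mathbb P_{\theta'}(\sqrt i\,|\hat\theta_i-\theta'|\ge t)\le Ce^{-ct^2}$.*

*Proof.* We use Theorem 1 of Wong and Shen (1995). It gives universal constants $c_1,\dots,c_4>0$ with the following property. Suppose that a class of densities has Hellinger bracketing entropy $\mathcal H$ satisfying $\int_0^{\sqrt2\epsilon}\mathcal H^{1/2}(x/c_3)\,dx\le c_4\sqrt i\,\epsilon^2$. Then, except with probability $4e^{-c_2i\epsilon^2}$, every member at Hellinger distance at least $\epsilon$ from the true density has log-likelihood ratio below $-c_1i\epsilon^2$ in a sample of size $i$.

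The components of $D(\theta_0,\cdot)$ are linearly independent. So for three suitable points $x_j$, the map $\theta\mapsto(G(x_j;\theta))_j$ has a non-singular derivative at $\theta_0$. Hellinger distance dominates total variation. Together with identifiability and compactness, this shows that the Hellinger distance between $\theta\in\Theta$ and $\theta'$ is at least $c_0|\theta-\theta'|$.

By Lemma 1(iii), the class $\{|\theta-\theta'|\le2r\}$ has $\mathcal H(x)\le C+3\log_+(r/x)$. With $\epsilon=c_0r$ the entropy integral is at most $Cr$, so the theorem applies once $\sqrt i\,r$ exceeds a constant. Apply it with $r=2^jt/\sqrt i$, $j\ge0$, and sum. Small $t$ are covered by enlarging $C$. ∎

**Lemma 3.** *Under iid sampling at $\theta^*$, $\hat h\Rightarrow\mathsf N(0,\mathcal I^{-1})$ and, uniformly for bounded $h$,*
$$\ell_n(\theta_h)-\ell_n(\theta^*)=h^\top\mathcal I\hat h-\tfrac12h^\top\mathcal Ih+o_p(1).$$
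*Uniformly over all $\theta_h\in\Theta$, the left side is at most $O_p(1)-c|h|^2$.*

*Proof.* First let $\theta^*=\theta_0$. The GEV family is differentiable in quadratic mean for $\xi_0>-1/2$, with non-singular information (Bücher and Segers, 2017, Propositions 3.2 and 3.3). The expansion therefore holds for each $h$, with the normalised score in place of $\mathcal I\hat h$ (van der Vaart, 1998, Theorem 7.2).

Take $\delta=K/\sqrt n$. With probability tending to one, every $w_i=w_{\theta_0}(X_i)$, $i\le n$, lies in $J_\delta$. By Lemma 1(i) and (A.2), the Hessian in $h$ is then bounded on $|h|\le K$ by $Cn^{-1}\sum(1+e^{-w_i})A(w_i)^2$. This is $O_p(1)$ because $2\kappa<1$. The expansion is therefore uniform on bounded sets.

Lemma 2 gives the global bound and $\hat h=O_p(1)$. Hence $\mathcal I\hat h$ equals the normalised score up to $o_p(1)$. For general $\theta^*$, use contiguity and Le Cam's third lemma. ∎

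### A.3 The far tail

In Regime I put $a=\log k$. In Regime II put $\epsilon_n=\sqrt{V_\infty/n}$ and $a=\alpha\log(\alpha\sigma_0/\epsilon_n)$. In both cases $a\to\infty$, $|D(\theta_0,a)|=O(\sqrt n)$, $a=O(\sqrt n)$ and $a_k\ge a-C$. Let $\bar w_h(x)$ be $w_{\theta_h}(x)$ clipped to the interval $[0,a]$.

**Lemma 4.** *(i) For large $n$, $|\bar w_h(x)-\bar w_{h'}(x)|\le C(|h|+|h'|)$ for all $x$ and all $\theta_h,\theta_{h'}\in\Theta$.*

*(ii) In Regime I, uniformly for bounded $h$, $h'$ and $w_{\theta_{h'}}(x)-a$,*
$$w_{\theta_h}(x)-w_{\theta_{h'}}(x)=-\tau v^\top(h-h')+o(1),\qquad \log\frac{g(x;\theta_h)}{g(x;\theta_{h'})}=\tau v^\top(h-h')+o(1).$$

*(iii) In Regime II, with $x=x_\infty(\theta^*)-\epsilon_ny$, uniformly for bounded $h$ and $y$,*
$$e^a\bar G(x;\theta_h)\to(u+y)_+^\alpha,\qquad e^a\epsilon_n\,g(x;\theta_h)\to\alpha(u+y)_+^{\alpha-1},\qquad\frac{x_\infty(\theta^*)-x_k(\theta_h)}{\epsilon_n}\to b-u.$$

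*Proof.* (i) Fix a small $\varepsilon>0$. The claim is trivial if $|h|+|h'|\ge\varepsilon a$. Otherwise $|\xi-\xi_0|\le2\varepsilon a/\sqrt n$ on the segment joining the two parameters. It suffices to show that $|D(\theta,w)|\le C\sqrt n$ on this segment for $0\le w\le a$.

If $\xi_0\le0$, the third component of $D(\theta_0,a)$ is at least $a^2/2$, so $a^2=O(\sqrt n)$. Then $|\xi-\xi_0|a=O(1)$, and so $|D(\theta,w)|\le C|D(\theta_0,a)|$. If $\xi_0>0$, a small enough $\varepsilon$ ensures $\xi\ge\xi_0/2$, and then $|D(\theta,w)|\le C(1+a)$.

(ii) The expressions in §A.1 give $D(\theta_h,w)/\sqrt n\to\tau v$ uniformly for bounded $h$ and $w-a$. When $\xi_0\le0$ this uses $|\xi-\xi_0|a\to0$. Integrating along the segment proves the first statement. By (A.1), the log density ratio is
$$(1+\xi_0)\tau v^\top(h-h')-(h_3-h_3')a/\sqrt n+o(1).$$
Finally, $(h_3-h'_3)a/\sqrt n-\xi_0\tau v^\top(h-h')\to0$. For $\xi_0>0$ this follows from Proposition 1. Otherwise $a/\sqrt n\to0$ and $\xi_0\tau=0$.

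(iii) For $\xi<0$,
$$e^{-w}=\{|\xi|(x_\infty-x)_+/\sigma\}^{1/|\xi|},\qquad x_\infty-x_k=\sigma e^{\xi a_k}/|\xi|.$$
Also $x_\infty(\theta_h)=x_\infty(\theta^*)+\epsilon_n\{u+o(1)\}$. Changing an exponent by $O(n^{-1/2})$ multiplies a power of $\epsilon_n$ by $1+o(1)$, which gives the first two limits. When $\tau<\infty$ we have $a_k=O(\log n)$, and the third limit follows from Proposition 1 in the same way. The case $\tau=\infty$ follows by monotonicity in $k$. ∎

## B Proofs of the main results

### B.1 Proof of Proposition 2

Write $s_i=x_k(\vartheta_i)$, where $\vartheta_i$ is $\theta^*$ or $\hat\theta_{i-1}$ according to the rule. Put
$$\Gamma_n=\sum_{i=n_0+1}^{n+1}|\vartheta_i-\theta^*|^{2+2\eta}.$$
Lemma 2 gives $\mathbb E\Gamma_n\le C\sum_{i\ge n_0}i^{-1-\eta}\to0$. Let $\mathcal E_n=\{N>n\}$. By Lemma 1(ii), with the trivial bound when $|\vartheta_i-\theta^*|>\delta_0$,
$$\mathbb P(\mathcal E_n^c)\le C(n/k+\mathbb E\Gamma_n)\to0 .$$

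Let $W_n=e^a\bar G(s_{n+1};\theta^*)$. We have $\bar G(x;\theta^*)\le e^{-\bar w_0(x)}$ and $\bar w_{\lambda\hat h}(s_{n+1})\ge a-C$. Lemma 4(i) therefore gives $W_n\le Ce^{C|\hat h|}$, so $W_n$ is uniformly integrable by Lemma 2. Lemma 4(ii) and (iii) give $W_n=\phi(v^\top\hat h)+o_p(1)$. Hence, with $Z_0$ standard normal,
$$\mathbb P(N=n+1)=e^{-a}\,\mathbb E[\mathbf 1_{\mathcal E_n}W_n]\sim e^{-a}\,\mathbb E\phi(Z_0),\qquad \mathbb E\phi(Z_0)>0 .$$
The right side does not involve $\theta^*$, which proves (ii).

Relative to iid sampling, the conditional law of $(X_1,\dots,X_n)$ has the uniformly integrable density
$$p_n=\frac{\mathbf 1_{\mathcal E_n}W_n}{\mathbb E[\mathbf 1_{\mathcal E_n}W_n]}=\frac{\phi(v^\top\hat h)}{\mathbb E\phi(Z_0)}+o_p(1).$$
With Lemma 3 this proves (i). It also shows that all $o_p$ and $O_p$ statements about $(X_1,\dots,X_n)$ remain true after conditioning.

In Regime I, $p_n=\exp(-\lambda\tau v^\top\hat h-\lambda\tau^2/2)+o_p(1)$. By Lemma 3 the likelihood ratio $q_n$ of $\theta_{-\lambda\tau m}$ to $\theta^*$ has the same expansion. The total variation distance is $\mathbb E(p_n-q_n)_+$, which tends to zero by uniform integrability. This proves (iii). ∎

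From now on we condition on $N=n+1$, and abbreviate $X=X_{n+1}$ and $s=s_{n+1}$. We record three consequences of the proof.

First, $H=Zm+H_\perp$, where $Z=v^\top H$ has density proportional to $\phi(z)e^{-z^2/2}$, and $H_\perp\sim\mathsf N(0,\mathcal I^{-1}-mm^\top)$ is independent of $Z$. In Regime I, $H\sim\mathsf N(-\lambda\tau m,\mathcal I^{-1})$.

Second, given the earlier data, $\bar G(X;\theta^*)/\bar G(s;\theta^*)$ is uniform. Thus $E_n=w_{\theta^*}(X)-w_{\theta^*}(s)$ is asymptotically standard exponential, and both reduced variates are $a+O_p(1)$.

Third, in Regime II, Lemma 4(iii) gives
$$\left(\hat h,\ \frac{x_\infty(\theta^*)-s}{\epsilon_n},\ \frac{x_\infty(\theta^*)-X}{\epsilon_n}\right)\Rightarrow(H,B,Y).$$
Here $Y=BQ$, where $Q^\alpha$ is uniform and independent of $H$. So $(Z,Y)$ has the density stated in §3.2.

### B.2 The likelihood ratio processes

Following the approach of Ibragimov and Has'minskii (1981), let $\mathcal L_M(h)=\exp\{\ell_M(\theta_h)-\ell_M(\theta^*)\}$, and set it to zero when $\theta_h\notin\Theta$. In Regime I put $t_M(u)=e^{\omega_M\tau u}$. In Regime II put
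$$t_{ex}=1,\qquad t_{std}(u)=(1+u/Y)_+^{\alpha-1},\qquad t_{pc}(u)=t_{fc}(u)=t_{std}(u)(1+u/B)^{-\alpha},$$
the last being zero for $u\le-Y$.

**Lemma 5.** *Jointly in $M$, and in the topology of locally uniform convergence,*
$$\mathcal L_M(h)\Rightarrow\exp\big(h^\top\mathcal IH-\tfrac12h^\top\mathcal Ih\big)\,t_M(u).$$
*Moreover, $\log\mathcal L_M(h)\le O_p(1)-c|h|^2$ uniformly over all $h$.*

*Proof.* **Exclusion.** This is Lemma 3 with Proposition 2(i).

**Inclusion.** The local limit follows from Lemma 4(ii) and (iii). For the global bound, (A.1) gives $g(X;\theta_h)\le C\exp\{-(1+\xi)\bar w_h(X)\}$, where $\xi$ is the shape at $\theta_h$. Lemma 4(i) gives $\bar w_h(X)\ge a-O_p(1)-C|h|$. Also $\log g(X;\theta^*)=-(1+\xi^*)a+O_p(1)$. Since $a=O(\sqrt n)$,
$$\log\{g(X;\theta_h)/g(X;\theta^*)\}\le O_p(1)+C|h|.$$
The claim for $\ell_{half}$ in Regime I follows by averaging.

**Partial conditioning.** In Regime I, Lemma 4(ii) shows that $\log\bar G(s;\theta_h)-\log\bar G(s;\theta^*)=\tau u+o_p(1)$, which cancels the contribution of the trigger. In Regime II we use Lemma 4(iii). The convergence is locally uniform because the numerator eventually vanishes for $u\le-(Y+B)/2$, while elsewhere the rescaled denominator is bounded away from zero.

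For the global bound, consider $\Lambda(\theta)=(X-s)g(X;\theta)/\bar G(s;\theta)$. If $s$ is at or above the mode of $g(\cdot\,;\theta)$, the density decreases on $[s,X]$ and $\Lambda(\theta)\le1$. Otherwise $\bar G(s;\theta)\ge1-e^{-(1+\xi)}\ge1-e^{-1/2}$. Then $\Lambda(\theta)\le C$, because $(1+|x|)g$ is bounded and $s$ is bounded below. On the other hand, (A.1) gives
$$\Lambda(\theta^*)=\{1+o_p(1)\}\,e^{-E_n}\int_0^{E_n}e^{-\xi^*t}\,dt,$$
which has a strictly positive limit in law. Thus $\sup_\Theta\Lambda(\theta)/\Lambda(\theta^*)=O_p(1)$.

**Full conditioning.** Let $F_n=\ell_{fc}-\ell_{pc}\ge0$. Since $\Gamma_n\to0$, we have $\max_i|\vartheta_i-\theta^*|\to0$ in probability. For $|\theta_h-\theta^*|\le\delta_1\le\delta_0/2$, Lemma 1(ii) gives, with probability tending to one,
$$F_n(\theta_h)\le C\big(n/k+\Gamma_n+n|\theta_h-\theta^*|^{2+2\eta}\big)=o_p(1)+C|h|^2|\theta_h-\theta^*|^{2\eta}.$$
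This is $o_p(1)$ for bounded $h$, which gives the local limit. For small $\delta_1$ it also gives the global bound on this neighbourhood.

In view of the bound on $\Lambda$, it remains to show that, with probability tending to one,
$$\ell_n(\theta)+F_n(\theta)-\ell_n(\theta_0)\le-cn \tag{B.1}$$
for all $\theta\in\Theta$ with $|\theta-\theta_0|\ge\delta_1/2$ and positive likelihood. We adapt the argument of Wald (1949). Let $x_*$ be the median and $e_0\le\infty$ the upper end point under $\theta_0$. With probability tending to one, some observation is below $x_*$. We may therefore restrict attention to the compact set $\mathcal K$ of those $\theta\in\Theta$ with $|\theta-\theta_0|\ge\delta_1/2$ whose lower end point is at most $x_*$.

For $\theta\in\mathcal K$, the density $g(x;\theta)\mathbf 1\{x<e_0\}/G(e_0;\theta)$ differs from $g(x;\theta_0)$. If $G(e_0;\theta)=1$ this is identifiability. If not, the first density has a positive limit at $e_0$ and the second has limit zero. Jensen's inequality therefore gives
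$$\mathbb E_{\theta_0}\log\{g(X_1;\theta)/g(X_1;\theta_0)\}<\log G(e_0;\theta).$$
Since $g$ is bounded and continuous, monotone convergence provides a neighbourhood $\mathcal U$ of $\theta$ and a point $x'\in(x_*,e_0)$ such that
$$\mathbb E_{\theta_0}\sup_{\theta'\in\mathcal U}\log\frac{g(X_1;\theta')}{g(X_1;\theta_0)}<\inf_{\theta'\in\mathcal U}\log G(x';\theta').$$
Cover $\mathcal K$ by finitely many such neighbourhoods. With probability tending to one, every $s_i$ exceeds each of the finitely many points $x'$, so that $F_n(\theta')\le-n\log G(x';\theta')$. The law of large numbers, transferred to the conditional law by contiguity, now gives (B.1). ∎

### B.3 Proofs of Theorems 1 and 2

The global bound in Lemma 5 makes the maximisers tight in $h$. They therefore converge jointly to the maximisers of the limit processes, provided that these are unique. The constraint $\psi(\theta_h)=\psi(\theta^*)$ converges on bounded sets to the hyperplane $\dot\psi^\top h=0$, and the constrained supremum is at least $\mathcal L_M(0)=1$. So the deviances converge as well.

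In Regime I the limit process is a Gaussian kernel with precision $\mathcal I$, centred at $H_M=H+\omega_M\tau m$. The limiting deviance is $(\dot\psi^\top H_M)^2/V_\psi$. By Lemma 4(ii),
$$\log(\hat k_{ex}/\hat k_{std})=\tau v^\top\sqrt n(\hat\theta_{std}-\hat\theta_{ex})+o_p(1)\to\tau^2 .$$
This proves Theorem 1.

In Regime II write $h=um+h_\perp$. The limit process is proportional to
$$f_M(u)\exp\{-(h_\perp-H_\perp)^\top\mathcal I(h_\perp-H_\perp)/2\},$$
so it is maximised at $U_Mm+H_\perp$. Since $\dot\psi^\top H_\perp$ has variance $V_\psi(1-\rho^2)$, the stated limit follows. For $\psi=x_\infty$ the constraint is $u=0$, which gives the deviance.

It remains to check uniqueness. This is immediate for $f_{ex}$ and $f_{std}$, which are strictly log-concave on their supports. For $f_{pc}$, fix $Z$ and put $r=u+B$ and $d=B-Y$. Then, for $r>d$,
$$\log f_{pc}=-(r-B-Z)^2/2+(\alpha-1)\log(r-d)-\alpha\log r. \tag{B.2}$$
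The mixed derivative in $(r,d)$ is strictly positive. Hence, for $d<d'$, no maximiser for $d$ exceeds a maximiser for $d'$. Only countably many $d$ can therefore have several maximisers, and $d$ has a density given $Z$. ∎

### B.4 Proof of Corollary 1

Here $b=0$, so $B=-Z$ has density proportional to $z^\alpha e^{-z^2/2}$ on $(0,\infty)$. Thus $B$ has the law of $S$, and we write $B=S$ and $Y=SQ$. The limiting deviance of $\ell_{ex}$ is $Z^2=S^2$, which proves (i).

The derivative of (B.2) in $r$ has the sign of $\alpha d-r-r^2(r-d)$, which is decreasing for $r>d$. Evaluating at $r=S$ and $d=S(1-Q)$ shows that $U_{pc}<0$ exactly when $Q>(\alpha-1)/(\alpha+S^2)$. Since $\mathbb P(Q\le q)=q^\alpha$ and $\mathbb P(U_{pc}=0)=0$, this proves (ii).

Finally,
$$f_{pc}(-S/2)/f_{pc}(0)=2e^{3S^2/8}\,(2-1/Q)_+^{\alpha-1}.$$
As $\alpha\to\infty$, the last factor converges in law to a uniform variable, while $S^2\to\infty$ in probability. The limiting deviance therefore tends to infinity in probability, which proves (iii). ∎

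### B.5 Proof of Theorem 3

By Lemma 5 and its integrable envelope, the posterior probability converges in law to the mass that the normalised limit process gives to $\{\dot\psi^\top h\le0\}$. Under the variable rule in Regime I, and under the fixed rule with $\ell_{ex}$, the limit posterior is $\mathsf N(H',\mathcal I^{-1})$ with $H'\sim\mathsf N(0,\mathcal I^{-1})$. The mass is then uniform.

Under the variable rule in Regime II, put $R=Y+v^\top H$. The constraint $Y<b-Z$ becomes $R<b$, which involves $R$ alone. Given $R$, the vector $H$ therefore has density
$$\pi_R(x)\propto e^{-x^\top\mathcal Ix/2}\,(R-v^\top x)_+^{\alpha-1}.$$
The limit posterior density is proportional to
$$e^{-(h-H)^\top\mathcal I(h-H)/2}\,(Y+v^\top h)_+^{\alpha-1}\propto\pi_R(H-h).$$
Its mass on $\{\dot\psi^\top h\le0\}$ is $\int\mathbf 1\{\dot\psi^\top x\ge\dot\psi^\top H\}\,\pi_R(x)\,dx$. This is uniform given $R$, by the probability integral transform. ∎

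### B.6 Proof of Theorem 4

Write the true parameter as $\theta^*=\theta_0+\gamma/\sqrt n$, and put $k=k_ne^t$. The preceding results hold along all bounded sequences $(\gamma,t)$, with the same $\tau$, and hence uniformly on bounded sets. Theorem 1 gives
$$\lim_n\mathcal R_{n,L}\{\psi(\hat\theta_M)\}=\max_{\lambda\in\{0,1\}}\mathbb E\min\big[\{Z_0+(\omega_M-\lambda)\rho\tau\}^2,\ L\big].$$
Letting $L\to\infty$ gives the stated risks.

For the lower bound, let $P_\gamma$ be the law of an iid sample of size $n$ from $\theta_0+\gamma/\sqrt n$. Represent the trigger by $\Omega=w_{\theta_0}(X)-\log k_n$. By Proposition 2(iii), the earlier record has law $P_{\gamma-\lambda\tau m}$ up to $o(1)$ in total variation.

Given that record, Lemma 4(ii) shows that the density of $\Omega$ converges to a unit exponential density starting at $t+\tau v^\top(\gamma+\lambda\hat h)$. By Scheffé's lemma this convergence is also in total variation. So, up to $o(1)$, we may take $\Omega=t+\zeta$, where $\zeta$ does not depend on $t$. By Lemma 2, $\mathbb E|\zeta|\le C_K$ when $|\gamma|\le K+\tau|m|$.

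Now draw $t$ uniformly from $[-L,L]$. Shifting this law by $\zeta$ changes it by at most $|\zeta|/(2L)$ in total variation. The joint law of the record and $\Omega$ is thus within $C_K/L+o(1)$ of
$$P_{\gamma-\lambda\tau m}\otimes\mathsf{Unif}[-L,L].$$
Consequently, for $|\gamma|\le K$, the fixed rule at $\gamma$ and the variable rule at $\gamma+\tau m$ are both approximated by $P_\gamma\otimes\mathsf{Unif}[-L,L]$. Under this law any $T$ is a randomised estimator based on an iid sample. The two standardised targets differ by $\rho\tau+o(1)$.

Fix $L'$, take $L\ge\max(L',K+\tau|m|)$, and let $x=\sqrt{n/V_\psi}\,\{T-\psi(\theta_0+\gamma/\sqrt n)\}$. Note that
$$\tfrac12\big[\min(x^2,L')+\min\{(x-\rho\tau)^2,L'\}\big]\ge l(x-\rho\tau/2),\qquad l(x)=\min\{x^2+\rho^2\tau^2/4,\ L'/2\}.$$
Averaging the risks of the two scenarios therefore gives, uniformly in $T$,
$$\mathcal R_{n,L}(T)\ge\sup_{|\gamma|\le K}\mathbb E_{P_\gamma}\,l(x-\rho\tau/2)-L'C_K/L-o(1).$$

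We finish with the local asymptotic minimax theorem (Le Cam and Yang, 2000, §6.6). In a locally asymptotically normal model, for a bounded loss $l$ that is non-decreasing in $|x|$, it states that
$$\lim_{K\to\infty}\liminf_n\ \inf_T\ \sup_{|\gamma|\le K}\mathbb E_{P_\gamma}\,l(x)\ge\mathbb E\,l(Z_0),$$
where randomised estimators are allowed. The shift by $\rho\tau/2$ can be absorbed into $T$. Letting $n$, $L$, $K$ and $L'$ tend to infinity, in that order, yields the lower bound $1+\rho^2\tau^2/4$. ∎
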